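# Sparse Dags Approximate Every Totally Positive Markov Field of Bounded Strength

Claude

*Autonomous unpublished manuscript*

## Summary

A concentration graph need not be generated by any directed acyclic graph (dag), even if latent variables are allowed. We ask how much likelihood is lost when a stepwise generating process with few explanatory variables per response is used all the same. We consider strictly positive distributions of $n$ binary or ordinal variables that are totally positive and whose interactions have bounded order and bounded strength. For every $\varepsilon>0$ we show that a number of parents independent of $n$ suffices to lose at most $\varepsilon n$ in expected log-likelihood. This holds for every concentration graph, for arbitrary main effects, without any decay of correlations, and for most orderings of the variables. Total positivity cannot be omitted: there are distributions of bounded degree and strength for which every dag with at most $n/200$ parents per node loses at least $n/20$. In the totally positive binary case with bounded degree and strength, a sparse generating process with latent variables, accurate to $\varepsilon n$ in the reverse divergence, can be computed in polynomial time for each fixed $\varepsilon$.

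## 1 Introduction

The **concentration graph** $G_{con}$ of variables $X_v$, $v\in V$, joins two nodes unless they are independent given all the others. Pearl and Wermuth [17] asked when such a graph could reflect a recursive process, in which each variable is a response to some earlier ones. Their answers are restrictive. A dag with the same edges exists only for chordal graphs, and latent nodes do not enlarge the class of concentration graphs that dags can generate. Recognizing this class is NP-complete [22]. The companion question for covariance graphs and mixed graphs was taken further in [4, 6, 20].

These results concern exact independencies. As is pointed out in [17], an analyst can seldom tell a weak dependence from an absent one, and the failure of a recursive description may be due to just this difficulty. It is therefore of interest to know whether the failure is large or small. A complete dag fits every distribution, so the question is what can be achieved when each response has only a few explanatory variables. We measure the misfit by the expected log-likelihood lost per variable.

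For lattices the answer is elementary. Removing a small fraction of the nodes breaks a lattice into pieces of bounded size. One lists the removed nodes first and then generates each piece from its boundary. Recursive approximations of spatial models have long been in use [1, 21], and Kieffer [13] showed that on amenable groups entropy can be computed by conditioning on the predecessors in a random ordering.

An expanding graph cannot be cut in this way, and the dependence of a variable on its predecessors may then run through the whole graph. The closest results that we know are those of Austin and Podder [3] and Alpeev [2]. They identify the entropy of a Markov field with that of a local, randomly ordered recursion, under assumptions of spatial mixing or of uniqueness of the Gibbs measure. Such assumptions exclude strong interactions. In the Gaussian case, Kyng and Sachdeva [14] obtained sparse approximate Cholesky factors of Laplacian concentration matrices by elimination in random order. Their argument rests on the fact that eliminating a Gaussian variable creates only pairwise interactions. This fails for discrete variables.

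We show that a condition on the *signs* of the associations can replace all conditions on separators or on decay of correlations. The condition is total positivity [5]: every pair is nonnegatively associated given the remaining variables. The interactions may be as strong as we please, as long as their strength does not grow with the number of variables.

We treat four problems.

• Given a distribution with an arbitrary concentration graph, decide whether a small loss per variable can be attained by a dag

(i) with a bounded number of parents per node,

(ii) that in addition respects a prescribed division into explanatory and response variables, or uses only an observed subset of the variables.

• Decide

(iii) whether the signs of the associations matter,

(iv) whether a sparse generating process with latent nodes exists, and whether it can be computed from the interaction parameters.

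Theorems 1 to 4 address these in turn. The proofs are in the Appendix.

Several ingredients are borrowed. Sequential sampling from shared uniform variables, and its effect on entropy, appear in the transport proof of the four functions theorem [9]. Rounding at a common random level is the Lovász extension [15]. Our conditioning sets are chosen by an energy increment argument, as in weak regularity [7] and multicalibration [10]. Revealing a random subset of variables to stabilize a distribution is familiar from [16]. The main new step is to round a sequential sampler to a local one without any loss of entropy, and to combine this with a large deviation bound for partially observed distributions.

## 2 Main Results

Throughout, $|V|=n$, each $X_v$ takes values in $\{0,1,\dots,s\}$ with $s\ge1$, and the joint distribution $P$ is strictly positive. Logarithms are natural, $H$ denotes entropy and $\mathrm{KL}$ denotes Kullback–Leibler divergence.

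**Definition 1** (*loss*) *The loss of a dag $D$ on $V$ is the least value of $\mathrm{KL}(P\|Q)$ among the distributions $Q$ that factorize according to $D$. It equals*
$$L(P,D)=\sum_v H(X_v\mid X_{pa(v)})-H(X).$$

For $v\in V$ and $1\le a\le s$, define the conditional log-odds
$$\ell_{va}(x)=\log\frac{P(X_v=a\mid x_{V\setminus v})}{P(X_v=a-1\mid x_{V\setminus v})}.$$

**Definition 2** (*total positivity*) *$P$ is totally positive if every $\ell_{va}$ is nondecreasing in each coordinate. Equivalently, $P(x\vee x')P(x\wedge x')\ge P(x)P(x')$ for all $x,x'$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.*

**Definition 3** (*order and strength*) *$P$ has order at most $d$ and strength at most $\beta$, where $d\ge1$ and $\beta>0$, if each log-odds can be written as*
$$\ell_{va}(x)=b_{va}+\sum_j\varphi_{vaj}(x_{A_{vaj}}),\qquad |A_{vaj}|\le d,\qquad \sum_j\max|\varphi_{vaj}|\le\beta_v,$$
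*with $n^{-1}\sum_v\beta_v^2\le\beta^2$. The main effects $b_{va}$ are unrestricted.*

**Definition 4** (*local distribution*) *$P$ is $(d,\beta)$-local if $G_{con}$ has maximum degree at most $d$ and each $\ell_{va}$ ranges over an interval of length at most $2\beta$.*

Since $\ell_{va}$ depends only on the neighbors of $v$, a $(d,\beta)$-local distribution has order at most $d$ and strength at most $\beta$.

**Example 1** The binary distribution
$$P(x)\propto\exp\Big(\sum_v b_vx_v+\sum_{u<v}J_{uv}x_ux_v\Big),\qquad J_{uv}=J_{vu}\ge0,$$
is totally positive and has order one, with $\beta_v=\sum_uJ_{uv}$. The $b_v$ may have either sign, and the degrees of $G_{con}$ need not be bounded.

Our main theorem answers problem (i).

**Theorem 1** *Let $P$ be totally positive, of order at most $d$ and strength at most $\beta$. Let $\varepsilon>0$ and put*
$$R=\lceil\beta^2(22s^2/\varepsilon)^8\rceil .$$
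*For each ordering $\pi$ of $V$ there is a dag $D_\pi$, consistent with $\pi$ and with at most $(d+1)^R$ parents per node, such that the average of $L(P,D_\pi)$ over all orderings is at most $\varepsilon n$.*

*If $P$ is also $(d,\beta)$-local, one may take as parents of $v$ its predecessors within distance $R$ in $G_{con}$. The fraction of orderings with loss above $2\varepsilon n$ is then at most $e^{-cn}$, where $c>0$ depends only on $d,s,\beta,\varepsilon$.*

**Example 2** In Example 1, let $G_{con}$ be a triangle-free cubic expander, with a large common value of $J_{uv}$ on its edges. No node has mutually adjacent neighbors, so by Lemma 3 of [17] no dag generates this graph. The graph has no small separators, and correlations may persist over arbitrary distances. Nevertheless, for any main effects, list the variables at random and let each respond to its predecessors within a fixed distance. The loss per variable can be made as small as desired, with a distance that does not depend on $n$.

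For problem (ii), let $V$ be partitioned into an ordered sequence of blocks $B_1,\dots,B_m$. Variables in earlier blocks are regarded as explanatory for those in later blocks. An ordering is **compatible** with the partition if it lists the blocks in this sequence.

**Theorem 2** *Let $P$ be totally positive, of order at most $d$ and strength at most $\beta$. Let $R$ be a positive integer and put $\delta=22s^2(\beta^2/R)^{1/8}$.*

*(a) For each compatible ordering there is a dag consistent with it, with at most $(d+1)^R$ parents per node, such that the average loss over compatible orderings is at most $\delta\sqrt m\,n$.*

*(b) For every set $O\subseteq V$ of observed variables there is a dag on $O$, with at most $(d+1)^R$ parents per node, whose loss for the marginal distribution of $X_O$ is at most $\delta\sqrt{n|O|}$.*

Remark: Given any ordering and any $\alpha>0$, cut the ordering into $\lceil1/\alpha\rceil$ consecutive blocks of nearly equal size. Part (a) then gives a dag with small loss per variable and boundedly many parents, in an ordering that moves no variable by more than $\alpha n$ places.

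We next show that the restriction on signs is needed, which answers problem (iii).

**Theorem 3** *There are constants $d$ and $\beta$ such that, for every sufficiently large $n$, some $(d,\beta)$-local distribution $P$ of $n$ binary variables has*
$$L(P,D)\ge n/20$$
*for every dag $D$ with at most $n/200$ parents per node.*

A small loss means that data typical of $P$ are well predicted by the dag. For simulation one wants the reverse: data generated by the dag should be plausible under $P$. This is measured by $\mathrm{KL}(Q\|P)$, which we use for problem (iv).

**Definition 5** (*latent generator*) *A latent generator of size $k$ is a dag with mutually independent latent nodes $U_v$, $v\in V$, in which each observed variable is a function of at most $k$ latent parents.*

**Theorem 4** *(a) Let $P$ be totally positive, of order at most $d$ and strength at most $\beta$. For each positive integer $R$ there is a latent generator of size $(d+1)^R$ whose observed distribution $Q$ satisfies*
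$$\mathrm{KL}(Q\|P)\le\frac{\beta s^{3/2}}{2\sqrt R}\,n .$$

*(b) Fix $d$, $\beta$ and $\varepsilon>0$. There is a deterministic polynomial time procedure that takes the rational tables of log-odds of a binary, totally positive, $(d,\beta)$-local distribution $P$ and returns a latent generator of bounded size with $\mathrm{KL}(Q\|P)\le\varepsilon n$. It also returns, to within $\varepsilon n$, the logarithm of the normalizing constant $Z=1/P(0,\dots,0)$.*

Part (b) allows main effects of both signs. For pairwise models with consistently signed fields, in the $\pm1$ coding, $Z$ can be approximated with small relative error [12]. For mixed signs, that finer problem is as hard as approximately counting independent sets in bipartite graphs [8]. Part (b) gives only a factor $e^{\varepsilon n}$ and does not settle it.

## 3 Conclusions

Whether a concentration graph has an exact recursive explanation depends on its cycles and cliques. For totally positive distributions of bounded order and strength, these features present no obstacle to an approximate explanation, when the error is measured per variable. Without total positivity the obstacle can be real: the loss may stay proportional to $n$ even when each response is allowed a fixed fraction of all the variables as parents.

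This has two consequences for practice. First, sparse dags are an adequate working class for such data. For a given ordering, the best parent sets of size $k$ are determined by marginal tables of $k+1$ variables, so no normalizing constant has to be computed. Second, a good fit of this kind is no evidence about causal order. By Theorem 2, any division into a fixed number of explanatory and response groups admits such a fit, and so does its reversal. The ordering has to be supported by subject-matter knowledge or by finer features of the distribution.

The results have limits. A loss of $\varepsilon n$ does not make two distributions indistinguishable by a test. Our bound on the number of parents is exponential in $\beta^2/\varepsilon^8$, and we do not claim that it is sharp. We have not shown that every ordering works. We also do not know whether total positivity alone, with no bound on order or strength, is sufficient.

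## Appendix: Proofs

In Sections A.1 to A.4, $P$ is totally positive, of order at most $d$ and strength at most $\beta$. We fix a positive integer $R$ and write
$$\psi=\log P,\qquad \gamma=\frac{\beta s^{3/2}}{2\sqrt R}.$$
The binary entropy function is denoted by $h$.

The plan is as follows. We reveal some of the variables and sample the others one at a time. Lemma 1 replaces this sampler by a monotone family of local samplers that are, on average, close in divergence to the true conditional distribution. Lemma 2 implies that such samplers have nearly the same mean. By monotonicity they nearly coincide, and Lemma 3 concludes that the true conditional marginals are nearly local.

### A.1 Rounding a sequential sampler

Fix disjoint sets $F,B\subseteq V$ and $t\in(0,1)$. Let $S$ consist of $F$ together with a random subset of $B$, which contains each node of $B$ independently with probability $t$. The set $S$ is independent of $X$. Put $Y_v=X_v$ for $v\in S$, and $Y_v=*$ otherwise. Let $P_Y$ be the conditional distribution of $X$ given $Y$.

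Number the nodes arbitrarily. Let $U_v$, $v\in V$, be independent uniform variables on $(0,1)$, independent of $Y$. We may realize $X$ as a function of $(Y,U)$ by the recursion
$$X_v\ge a\iff U_v<c_{va},\qquad c_{va}=\Pr(X_v\ge a\mid Y,X_{<v}).$$
Thus $c_{va}$ is a function of $(Y,U_{<v})$.

For $T\subseteq V$, let $\mathcal F_T$ be the $\sigma$-field generated by $(Y_T,U_T)$. Given nonrandom sets $T_v\ni v$, put
$$p_{va}=\Pr(X_v\ge a\mid\mathcal F_{T_v}).$$
Let $\theta$ be uniform on $(0,1)$ and independent of $(Y,U)$. Define the rounded configuration $X^\theta$ by
$$X_v^\theta\ge a\iff p_{va}>\theta .$$
It agrees with $X$ on $S$. Write $Q_{Y,\theta}$ for its conditional distribution given $(Y,\theta)$.

**Lemma 1** *The sets $T_v$ can be chosen so that $|T_v|\le(d+1)^R$ and*
$$\mathbb E\,\mathrm{KL}(Q_{Y,\theta}\|P_Y)\le\gamma n .$$
*If $P$ is $(d,\beta)$-local, each $T_v$ may be taken within distance $R$ of $v$.*

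*Proof.* On configurations that agree with $Y$, the function $\log P_Y$ differs from $\psi$ by a function of $Y$ alone. Hence
$$\mathbb E\,\mathrm{KL}(Q_{Y,\theta}\|P_Y)=\big[H(X\mid Y)-H(X^\theta\mid Y,\theta)\big]+\big[\mathbb E\psi(X)-\mathbb E\psi(X^\theta)\big].\tag{1}$$

*Step 1: the first bracket is at most zero, for any choice of the $T_v$.*

Let $\mathcal G_v$ be generated by $Y_{T_v}$ and by the $U_u$ with $u\in T_v$, $u<v$. The variables $U_u$, $u\ge v$, are independent of $(Y,U_{<v})$. Therefore
$$p_{va}=G_{va}(U_v),\qquad\text{where } G_{va}(z)=\Pr(c_{va}>z\mid\mathcal G_v).$$
Put $c_{va}^\theta=\inf\{z:G_{va}(z)\le\theta\}$. Then $X_v^\theta\ge a$ exactly when $U_v<c^\theta_{va}$. Given $\mathcal G_v$, each $c^\theta_{va}$ has the same distribution as $c_{va}$, and these $s$ variables are coupled through the common quantile level $\theta$.

For thresholds $1=c_0\ge c_1\ge\dots\ge c_{s+1}=0$, write
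$$\mathcal H(c)=\sum_{a=0}^s\eta(c_a-c_{a+1}),\qquad \eta(z)=-z\log z .$$
The chain rule gives $H(X\mid Y)=\sum_v\mathbb E\mathcal H(c_v)$. Since $X^\theta_{<v}$ is a function of $(Y,\theta,U_{<v})$, it also gives
$$H(X^\theta\mid Y,\theta)\ \ge\ \sum_vH(X_v^\theta\mid Y,\theta,U_{<v})\ =\ \sum_v\mathbb E\mathcal H(c_v^\theta).$$

To compare the two sums, let $\xi\ge\xi'$ be random variables in $[0,1]$. For $w\ge0$,
$$\mathbb E(\xi-\xi'-w)_+=\int\Pr(\xi>z+w,\ \xi'\le z)\,dz\ \ge\ \int\big[\Pr(\xi>z+w)-\Pr(\xi'>z)\big]_+dz,$$
with equality for the quantile coupling. That coupling preserves both $\mathbb E(\xi-\xi')$ and the inequality $\xi\ge\xi'$. It therefore decreases $\xi-\xi'$ in the convex order, and cannot decrease the expectation of the concave function $\eta(\xi-\xi')$. Applying this to consecutive thresholds, conditionally on $\mathcal G_v$, gives $\mathbb E\mathcal H(c_v^\theta)\ge\mathbb E\mathcal H(c_v)$.

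*Step 2: a bound for the second bracket.*

List the pairs $(v,a)$ by decreasing $p_{va}$, breaking ties lexicographically. Then $(v,a)$ precedes $(v,a+1)$. Define a configuration $z^{va}$ by letting $z_u^{va}$ be the number of pairs $(u,b)$ that precede $(v,a)$. Put $y_{va}=\ell_{va}(z^{va})$.

The configuration $X^\theta$ corresponds to an initial segment of the list. Telescoping along the list gives
$$\int_0^1\psi(X^\theta)\,d\theta=\psi(0)+\sum_{v,a}y_{va}p_{va}.$$
Telescoping instead along the configurations $X\wedge z^{va}$, and using total positivity, gives
$$\psi(X)=\psi(0)+\sum_{v,a}\ell_{va}(X\wedge z^{va})\,\mathbf 1\{X_v\ge a\}\ \le\ \psi(0)+\sum_{v,a}y_{va}\mathbf 1\{X_v\ge a\}.$$
Consequently
$$\mathbb E\psi(X)-\mathbb E\psi(X^\theta)\le\sum_{v,a}\mathbb E\big[y_{va}(\mathbf 1\{X_v\ge a\}-p_{va})\big].\tag{2}$$

Let $A$ range over the empty set and the sets $A_{vaj}$ that occur in the log-odds of $v$. Put
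$$T_v^A=T_v\cup\bigcup_{u\in A}T_u,\qquad p^A_{va}=\Pr(X_v\ge a\mid\mathcal F_{T_v^A}),\qquad g_v=\max_A\sum_a\mathbb E(p_{va}^A-p_{va})^2 .$$
Expand $y_{va}$ as in Definition 3. The constant $b_{va}$ contributes nothing to (2). A term $\varphi(z_A^{va})$ is determined by $p_{va}$ and the $p_{ub}$ with $u\in A$, so it is measurable with respect to $\mathcal F_{T_v^A}$. Its contribution is
$$\mathbb E\big[\varphi(z_A^{va})(p_{va}^A-p_{va})\big]\le\max|\varphi|\,\sqrt{g_v}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\psi(X)-\mathbb E\psi(X^\theta)\le s\sum_v\beta_v\sqrt{g_v}\le s\beta\Big(n\sum_vg_v\Big)^{1/2}.\tag{3}$$

*Step 3: choice of the sets.*

Start with $T_v=\{v\}$. In each round, replace all the $T_v$ simultaneously by sets $T_v^A$ that attain $g_v$. After $r$ rounds, $|T_v|\le(d+1)^r$. In the local case we use the neighborhoods in $G_{con}$ as the sets $A_{vaj}$, and $T_v$ then lies within distance $r$ of $v$.

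The quantity $\sum_{v,a}\mathbb E(\mathbf 1\{X_v\ge a\}-p_{va})^2$ lies between $0$ and $sn/4$. By orthogonality of conditional expectations, each round lowers it by exactly $\sum_vg_v$. At the start of one of the first $R$ rounds we must therefore have $\sum_vg_v\le sn/(4R)$. For those sets, (3) is at most $\gamma n$. Together with (1) and Step 1, this proves the lemma. ∎

### A.2 Stability under partial observation

Let $N(x)=\sum_{v\in B\setminus S}x_v$ be the total over the unrevealed nodes of $B$. The next lemma does not use total positivity.

**Lemma 2** *If $|\lambda|\le t/(4s)$, then*
$$\mathbb E\log\mathbb E\big[e^{\lambda N(X)}\mid Y\big]\le\lambda\,\mathbb EN(X)+5\lambda^2s^2n/t .$$

*Proof.* Consider a second observation scheme in which, given $X$, the nodes $v\in B$ are hidden independently with probabilities $(1-t)e^{\lambda X_v}$. Such a node is revealed with probability $t(1-\zeta(X_v))$, where
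$$\zeta(a)=\frac{1-t}{t}\,(e^{\lambda a}-1),\qquad|\zeta(a)|\le\frac{2|\lambda|s}{t}\le\frac12 .$$
So the scheme is well defined. The likelihood ratio of $Y$ under the second scheme to $Y$ under the first is
$$\mathbb E\big[e^{\lambda N(X)}\mid Y\big]\prod_{v\in B\cap S}\big(1-\zeta(X_v)\big).$$
By Jensen's inequality, its logarithm has nonpositive expectation under the first scheme. Since $-\log(1-\zeta)\le\zeta+\zeta^2$ for $|\zeta|\le1/2$, we obtain
$$\mathbb E\log\mathbb E\big[e^{\lambda N(X)}\mid Y\big]\le t\sum_{v\in B}\mathbb E\big[\zeta(X_v)+\zeta(X_v)^2\big].$$
Now use $t\zeta(a)\le(1-t)\lambda a+\lambda^2s^2$, $\ t\zeta(a)^2\le4\lambda^2s^2/t$, and $\mathbb EN(X)=(1-t)\sum_{v\in B}\mathbb EX_v$. ∎

### A.3 Prediction from few variables

**Lemma 3** *With the sets $T_v$ of Lemma 1,*
$$\sum_{v\in B}\mathbb E_S\big[H(X_v\mid X_{S\cap T_v})-H(X_v\mid X_S)\ \big|\ v\notin S\big]\le7s^2\Big(\frac{\beta^2}{R}\Big)^{1/8}\sqrt{\frac{n|B|}{t(1-t)}}\ .$$

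*Proof.* We prove the bound with the factor $7s^{3/2}\gamma^{1/4}$ in front of the square root, which is smaller. If $\gamma>1$ this is trivial, because the left side is at most $|B|\log(s+1)$. Assume $\gamma\le1$ and put $\lambda=t\sqrt\gamma/(4s)$.

For each $(Y,\theta)$ and each sign $\sigma=\pm1$, the variational inequality for divergence gives
$$\sigma\lambda\,\mathbb E[N(X^\theta)\mid Y,\theta]\le\mathrm{KL}(Q_{Y,\theta}\|P_Y)+\log\mathbb E\big[e^{\sigma\lambda N(X)}\mid Y\big].$$
Take $\sigma=1$ when $\theta<1/2$ and $\sigma=-1$ otherwise, and average over $Y$ and $\theta$. On the left we use
$$\int_0^1\sigma(\theta)\,\mathbf 1\{p>\theta\}\,d\theta=\min(p,1-p).$$
On the right we use Lemmas 1 and 2, and the two terms containing $\mathbb EN(X)$ cancel. Put $f_v=\sum_a\mathbb E\min(p_{va},1-p_{va})$. Since $p_{va}\in\{0,1\}$ when $v\in S$, the result is
$$\sum_{v\in B}f_v\le\Big(\frac\gamma\lambda+\frac{5\lambda s^2}{t}\Big)n\le\frac{6s\sqrt\gamma}{t}\,n.\tag{4}$$

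We now average out the auxiliary variables. Since $U$ is independent of $Y$, we have $\mathbb E[p_{va}\mid Y]=\Pr(X_v\ge a\mid Y_{T_v})$. Hence
$$\mathbb E\big|\Pr(X_v\ge a\mid Y)-\Pr(X_v\ge a\mid Y_{T_v})\big|\le\mathbb E\big|\mathbf 1\{X_v\ge a\}-p_{va}\big|=2\,\mathbb E\,p_{va}(1-p_{va}).$$
Let $\tau_v$ be the total variation distance between the conditional distributions of $X_v$ given $Y$ and given $Y_{T_v}$. Summing over $a$ gives $\mathbb E\tau_v\le2f_v$, and so
$$\mathbb E[\tau_v\mid v\notin S]\le 2f_v/(1-t).$$
Because $S$ is independent of $X$, these two distributions are those of $X_v$ given $X_S$ and given $X_{S\cap T_v}$.

If two distributions on $s+1$ points are at total variation distance $\tau$, their entropies differ by at most $h(\tau)+\tau\log s\le2s\sqrt\tau$. This is Fano's inequality applied to an optimal coupling. By Jensen's inequality, the Cauchy–Schwarz inequality and (4), the sum in the lemma is therefore at most
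$$2s\sum_{v\in B}\sqrt{\frac{2f_v}{1-t}}\ \le\ 2\sqrt{12}\,s^{3/2}\gamma^{1/4}\sqrt{\frac{n|B|}{t(1-t)}}\ .$$
Finally, $2\sqrt{12}<7$. ∎

### A.4 Proofs of Theorems 1, 2 and 4

**Proof of Theorem 2.** Give the nodes independent uniform times in $(0,1)$, and order them first by block and then by time. This produces a uniformly random compatible ordering. Let $pr(v)$ be the set of predecessors of $v$. Choose $pa(v)\subseteq pr(v)$, of size at most $(d+1)^R$, to minimize $H(X_v\mid X_{pa(v)})$. By the chain rule,
$$L(P,D)=\sum_v\big[H(X_v\mid X_{pa(v)})-H(X_v\mid X_{pr(v)})\big].$$

Consider a block $B$, and let $F$ be the union of the earlier blocks. Given that $v\in B$ has time $t$, the set $pr(v)$ has the distribution of $S$ conditioned on $v\notin S$. The set $pr(v)\cap T_v$, with $T_v$ chosen for this $F$, $B$ and $t$, is an admissible parent set. Integrate Lemma 3 over $t$. Since
$$7\int_0^1\frac{dt}{\sqrt{t(1-t)}}<22,$$
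the expected contribution of $B$ to the loss is at most $\delta\sqrt{n|B|}$.

Part (a) follows from $\sum_i\sqrt{|B_i|}\le\sqrt{mn}$. For part (b), take $O$ as the first block. Its contribution is exactly the loss of the dag induced on $O$ for the distribution of $X_O$, and some ordering does at least as well as the average. ∎

**Proof of Theorem 1.** The first assertion is Theorem 2(a) with $m=1$, since the stated $R$ gives $\delta\le\varepsilon$.

In the local case, every set $T_v$ used above lies within distance $R$ of $v$. Enlarging a parent set within the predecessors cannot increase the loss. So the same bound on the average holds when the parents are all predecessors within distance $R$. For this dag, changing the time of one node alters at most $(d+1)^R$ parent sets. By Definition 1 it changes the loss by at most $(d+1)^R\log(s+1)$.

The bounded differences inequality [11] states that a function of $n$ independent variables, each able to change it by at most $C$, exceeds its mean by $\varepsilon n$ with probability at most $\exp(-2\varepsilon^2n/C^2)$. This gives the last assertion. ∎

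**Proof of Theorem 4.** (a) Apply Lemma 1 with $F=B=\emptyset$, and fix a value of $\theta$ for which the divergence is at most its average. Then $X^\theta_v$ is a function of $U_{T_v}$.

(b) We drop the index $a$. Fix an integer $M\ge2$ and put $\tilde U_v=\lceil MU_v\rceil$. A **rule** $\rho$ assigns a number in $\{0,1/M,\dots,1\}$ to each node $v$ and each possible value of
$$\big(\tilde U_u:\ u<v,\ u\text{ within distance }R\text{ of }v\big).$$
Write $\rho_v$ for the resulting random number. Let $X^\rho_v=\mathbf 1\{\tilde U_v\le M\rho_v\}$, and let $Q_\rho$ be the distribution of $X^\rho$. Define
$$\Phi(\rho)=\mathbb E\psi(X^\rho)-\psi(0)+\sum_v\mathbb Eh(\rho_v).$$
The chain rule gives $H(X^\rho)\ge\sum_v\mathbb Eh(\rho_v)$, so every rule satisfies
$$\Phi(\rho)\le\log Z-\mathrm{KL}(Q_\rho\|P).\tag{5}$$

We claim that
$$\max_\rho\Phi(\rho)\ge\log Z-\big(\gamma+h(1/M)\big)n.\tag{6}$$
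Repeat the proof of Lemma 1 with $S=\emptyset$, using $\tilde U$ instead of $U$ to generate $\mathcal F_T$ and $\mathcal G_v$. Steps 2 and 3 are unchanged, and give $\mathbb E\psi(X^\theta)\ge\mathbb E\psi(X)-\gamma n$. In Step 1, $p_v$ is now the average of the nonincreasing function $G_v$ over the grid interval that contains $U_v$. The intervals on which this average exceeds $\theta$ form an initial run, whose endpoint is within $1/M$ of $c_v^\theta$. Thus $X^\theta$ is produced by a rule $\rho^\theta$ with $|\rho^\theta_v-c_v^\theta|\le1/M$, and
$$\sum_v\mathbb Eh(\rho_v^\theta)\ge\sum_v\mathbb Eh(c_v^\theta)-nh(1/M)=H(X)-nh(1/M).$$
Since $H(X)=-\mathbb E\psi(X)$, averaging $\Phi(\rho^\theta)$ over $\theta$ proves (6).

For fixed $d$, $R$ and $M$, the rules form a product of $O(n)$ chains of $M+1$ elements. The function $\Phi$ can be evaluated in polynomial time, because
$$\psi(x)-\psi(0)=\sum_vx_v\,\ell_v(x_{<v},0,\dots,0),$$
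and at $x=X^\rho$ each term involves boundedly many of the $\tilde U_u$.

For every value of $\tilde U$ we have $X^{\rho\vee\rho'}=X^\rho\vee X^{\rho'}$, and likewise for $\wedge$. By total positivity, $\mathbb E\psi(X^\rho)$ is therefore supermodular in $\rho$. The entropy term is a sum of functions of single entries of the rule. Hence $\Phi$ is supermodular, and it remains so when the values of $h$ are replaced by rational approximations.

A submodular function given by an evaluation oracle can be minimized in polynomial time over the ideals of a given partial order [19]. This includes products of chains, so we can maximize the approximated $\Phi$. Choose $R$ and $M$ with $\gamma+h(1/M)\le\varepsilon/2$, and approximate $h$ to within $\varepsilon/4$. Both assertions now follow from (5) and (6). ∎

### A.5 Proof of Theorem 3

We use a softened random parity-check code. The difficulty of bringing sparse parity checks into triangular form is well known in coding theory [18]. Here we must also exclude triangular systems made from sums of checks.

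**The checks.** Let $r\ge1000$ be a large constant and put $q=\lfloor n/r\rfloor$. Draw $\lfloor0.9n\rfloor$ rows in $\{0,1\}^n$, with independent entries equal to $1$ with probability $r/n$. With probability tending to one, both of the following hold.

(A) For every set of between $q$ and $2q$ rows, at least $n/5$ columns have exactly one $1$ in these rows.

(B) Every sum modulo 2 of more than $q$ distinct rows has more than $n/100$ ones.

For (A), a given column has exactly one $1$ with probability at least $0.26$ when $n$ is large, since $xe^{-x}>0.27$ on $[1,2]$. By Hoeffding's inequality, a given set of rows fails with probability at most $e^{-0.0072n}$. There are at most $e^{nh(2/r)}$ such sets, so the union bound succeeds for large $r$.

For (B), the coordinates of a sum of $j$ rows are independent. Each is zero with probability
$$z_j=\tfrac12\big(1+(1-2r/n)^j\big)\ge\tfrac12 .$$
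The sum therefore has at most $n/100$ ones with probability at most $e^{nh(0.01)}z_j^n\le e^{0.057n}z_j^n$. For $q<j\le n/10$ there are at most $e^{0.33n}$ sets of rows in all, and $z_j\le(1+e^{-2})/2<e^{-0.56}$. For $j>n/10$ there are at most $e^{0.624n}$ sets, and $z_j<e^{-0.69}$ when $r$ is large. Both union bounds tend to zero.

Put $\Delta=1000r^2$. Delete each row that has more than $\Delta$ ones, or that has a one in a column with more than $\Delta$ ones. By Markov's inequality, a given row is deleted with probability at most $(r+r^2)/\Delta\le0.002$. So with probability at least $4/5$, at most $0.01n$ rows are deleted. Deletion preserves (A) and (B).

For large $n$ we thus have a matrix $\Gamma$ with at least $0.88n$ rows, with at most $\Delta$ ones in each row and column, that satisfies (A) and (B). By (B), every linear relation modulo 2 among its rows involves at most $q$ rows. A linear space of dimension $j$ contains a vector with at least $j$ nonzero entries. Hence the space of relations has dimension at most $q$, and
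$$\operatorname{rank}\Gamma\ge0.88n-q .$$

**The distribution.** Let $\kappa=10^{-6}$ and $P(x)\propto\kappa^{|\Gamma x|}$, where $|\Gamma x|$ is the number of ones in $\Gamma x$ modulo 2. This distribution is $(\Delta^2,\ \Delta\log(1/\kappa))$-local.

Put $W=\Gamma X$. Given $W$, the vector $X$ is uniform on a coset of $\ker\Gamma$. Also $\Pr(W=w)\le\kappa^{|w|}$, so Jensen's inequality gives
$$H(W)\le2\log\sum_w\sqrt{\Pr(W=w)}\le2n\sqrt\kappa .$$
Therefore
$$H(X)\le(0.12n+q)\log2+0.002n.\tag{7}$$

**The lower bound.** Let $D$ have at most $n/200$ parents per node. Call $v$ **determined** if the row space of $\Gamma$ contains a vector $w_v$ that is supported in $\{v\}\cup pa(v)$ and is nonzero at $v$. If $v$ is not determined, then $X_v$ is uniform given $(X_{pa(v)},W)$. In that case $H(X_v\mid X_{pa(v)})=\log2$.

The vectors $w_v$ are linearly independent, because $D$ is acyclic. Each has at most $n/100$ ones. By (B), each can be written as a sum of at most $q$ rows, and we fix such a representation.

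Let $I$ consist of the first $\lceil n/5\rceil-1$ nodes in an ordering consistent with $D$. For each determined $v\in I$, the vector $w_v$ is supported in $I$. Suppose that these vectors together use at least $q$ rows. Taking them one at a time, we find a subfamily that uses between $q$ and $2q$ rows. By (A), at least $n/5$ columns have exactly one $1$ in those rows. Such an entry cannot cancel, so each of these columns lies in the support of some $w_v$ of the subfamily. All of them then belong to $I$, which contradicts $|I|<n/5$.

So fewer than $q$ rows are used. By linear independence, fewer than $q$ nodes of $I$ are determined, and
$$\sum_vH(X_v\mid X_{pa(v)})\ge(n/5-1-q)\log2 .$$
With (7) and $q\le n/1000$, this gives, for large $n$,
$$L(P,D)\ge(0.08n-2q-1)\log2-0.002n\ \ge\ n/20 .\qquad∎$$
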